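# Fixed-Rate and Variable-Rate Gaussian Quantization to Within o(1) Bits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare fixed-rate and variable-rate quantization of a standard Gaussian vector in $\mathbf R^n$ under squared error, as $n\to\infty$ with the rate per coordinate bounded away from zero. In both cases we find the optimal performance, with an error that corresponds to $o(1)$ bits for the whole vector. It is attained by random codebooks with a suitable radial distribution. The fixed-rate formula changes form at $\frac12\log_2 3$ bits per coordinate. In the Lagrangian formulation, variable rate saves an explicit amount, less than half a nat per vector. We also find the sharp threshold on the Lagrange multiplier below which an optimal fixed-rate quantizer remains optimal, to the same accuracy, among variable-rate quantizers with no more codewords. As a corollary, Zador's upper bound on the quantization coefficient is sharp up to a factor $1+o(1/n)$.

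## 1 Introduction

We study the optimal fixed-rate and variable-rate quantizers of $X\sim N(0,I_n)$, and ask when they perform alike. A quantizer $Q$ is a measurable map with finite or countable range. Its distortion is $D(Q)=E|X-Q(X)|^2$. The variable-rate objective is
$$D_\lambda(Q)=D(Q)+\lambda H(Q),$$
where $H(Q)$ is the entropy of $Q(X)$ in nats. Let $D^*(N)$ be the least distortion with at most $N$ codewords.

Magnani, Ghosh and Gray [MGG05] found a *threshold property* for two codewords: under certain hypotheses, the optimal fixed-rate quantizer also minimizes $D_\lambda$ for all small $\lambda$. They suggested that this extends to more codewords. Their argument does not locate the threshold, and its hypotheses concern the optimal quantizer, which is rarely known. Even the case of three Gaussian codewords was settled only recently [GoL26].

We answer the question asymptotically by computing both optimal values. Fix $\theta_0<1$, and let $\gamma$ be Euler's constant. If $\theta=N^{-2/n}\le\theta_0$, then as $n\to\infty$
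$$D^*(N)=\theta\,[\,n+\log n+F(\theta)+o(1)\,],\tag{1}$$
where
$$F(\theta)=-2\gamma+\begin{cases}\log\big(2\pi\theta(1-\theta)\big)+\dfrac{1-\theta}{2\theta}, & \theta\ge 1/3,\\[2mm] \log\big(\pi(1-\theta)^2\big)+1, & \theta\le1/3.\end{cases}$$
If $\lambda=2\theta$ with $0<\theta\le\theta_0$, and the number of codewords is unrestricted, then
$$\inf_Q D_\lambda(Q)=\theta\,[\,n+n\log(1/\theta)+\log n+V(\theta)+o(1)\,],\qquad V(\theta)=-2\gamma+\log\big(\pi(1-\theta^2)\big).\tag{2}$$
One nat is worth $2\theta$ in distortion, so both errors amount to $o(1)$ nats per vector. With $N$ codewords, the threshold property holds to this accuracy exactly when $\sqrt n\,(1-\lambda/2\theta)\to+\infty$.

At this accuracy some familiar intuition fails. The source concentrates near a sphere, so one might expect to lose nothing by putting all codewords on a sphere. We will see that there is a loss at every fixed rate above $\frac12\log_23$ bits per coordinate.

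A logarithmic excess over Shannon's bound is known to be achievable by random coding [Wyn68, YZ99]. For finite alphabets, Zhang, Yang and Wei [ZYW97] determined its coefficient. As far as we know, the constant term was unknown even in the high-resolution limit. There, Zador's upper and lower bounds [Zad82] differ asymptotically by $1-\gamma$ nats, and Conway and Sloane [CS85] conjectured a better lower bound. Joint constraints on entropy and codebook size are studied at high resolution in [GLG08]. The radial distribution of random codebooks is optimized in [PZ26].

Our main task is to show that no structured codebook beats a random one. Hoehner and Kur [HK25] used Gaussian correlation to prove a statement of this kind for antipodal partial coverings of the sphere by $e^{o(\sqrt n)}$ caps. We use a one-sided correlation inequality that comes from Mulgund's proof of the weak simplex conjecture [Mul26]. To reach exponentially large codebooks, we apply it to a small independent component of the source, after conditioning on the rest.

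Section 2 proves two bounds for weighted codebooks and deduces (1). Section 3 uses the same bounds to prove (2) and the threshold property.

## 2 Fixed rate optimal quantizer

We first bound the performance of an arbitrary weighted codebook, then construct random ones, and finally specialize to equal weights.

Throughout, $0<\theta\le\theta_0$, and
$$\varepsilon=1-\theta,\qquad \sigma^2=\frac{1-\theta^2}{2},\qquad R=\frac n2\log\frac1\theta,\qquad S(x)=\frac{|x|^2-n}{2\sqrt n}.$$
All objects, including $\theta$, may depend on $n$, so the estimates are uniform in $\theta$. Constants $C,c$ may depend on $\theta_0$ and on parameters declared fixed. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$.

We write $\mu$ for the law of $X$, $\varphi_v$ for the $N(0,v)$ density, and $\Phi=1-\bar\Phi$ for the standard normal distribution function. The set $\mathcal T=\{x:|S(x)|\le\log n\}$ has a complement of negligible probability.

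Let $P_u=N(\sqrt\varepsilon\,u,\theta I)$. Its density with respect to $\mu$ is
$$K(x,u)=\exp\Big(R+\frac{|x|^2}2-\frac{|x-\sqrt\varepsilon\,u|^2}{2\theta}\Big),$$
which is symmetric in $x$ and $u$. Put $\Lambda=(\log K-R)/\sqrt n$.

A *weighted codebook* is a finite or countable family of codewords $c_i=\sqrt\varepsilon\,u_i$ with weights $\omega_i>0$. Define
$$\ell_i=\frac{\log\omega_i+R}{\sqrt n},\qquad \zeta_i=\varepsilon S(u_i),$$
$$T_i(x)=\log\big(\sqrt n\,\omega_iK(x,u_i)\big)=\tfrac12\log n+\sqrt n\,\big(\ell_i+\Lambda(x,u_i)\big),$$
and $T=\sup_iT_i(X)$. Then
$$E\inf_i\Big[\frac{|X-c_i|^2}{2\theta}-\log\omega_i\Big]=\frac n2+R+\frac12\log n-ET.\tag{3}$$

To estimate $ET$ we use a three-dimensional *Gaussian model*. Let $r,A,B$ be independent centered normal variables with variances $\frac12,\theta\varepsilon,\frac12$, and put
$$s=\varepsilon r+A+\theta B,\qquad z=s-B.$$
Both $r$ and $s$ have variance $\frac12$ and covariance $\varepsilon/2$ with $z$. Hence the law of $(r,s,z)$ is symmetric in $r$ and $s$.

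Given $\varepsilon r=\zeta$, the joint density of $(s,z)$ at $(s,-\ell)$ is
$$\pi_{\ell,\zeta}(s)=\varphi_{1/2}(s+\ell)\,\varphi_{\theta\varepsilon}(\varepsilon s-\theta\ell-\zeta)=\varphi_{\sigma^2}(\ell+\zeta)\,\varphi_{\theta/(1+\theta)}\Big(s-\frac{\zeta-\theta\ell}{1+\theta}\Big).\tag{4}$$
The first form comes from solving for $A$ and $B$, and the second from conditioning on $z$.

**Lemma 1.** *Uniformly in $u$ with $|S(u)|\le\log^2n$ and in measurable $h:\mathbf R^2\to[0,1]$,*
$$\int h\big(S(x),\Lambda(x,u)\big)\,P_u(dx)=(1+o(1))\,E[h(s,z)\mid r=S(u)]+O(e^{-n^{1/10}}).$$
*Also, the density of $S(X)$ is $(1+o(1))\varphi_{1/2}$ uniformly on $[-n^{1/10},n^{1/10}]$.*

*Proof.* Write $x=\sqrt\varepsilon\,u+\sqrt\theta\,\xi$ with $\xi$ standard Gaussian, and let $g=\langle u,\xi\rangle/\sqrt n$. Then, exactly,
$$S(x)=\varepsilon S(u)+\sqrt{\theta\varepsilon}\,g+\theta S(\xi),\qquad \Lambda(x,u)=S(x)-S(\xi).\tag{5}$$
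The variable $g$ is normal with variance $1+O(\log^2n/\sqrt n)$. Moreover
$$S(\xi)=\frac{\chi^2_{n-1}-n}{2\sqrt n}+\frac{\sqrt n\,g^2}{2|u|^2},$$
with the chi-square variable independent of $g$.

By Stirling's formula, for $k\in\{n-1,n\}$ and $|b|\le2n^{1/10}$, the density of $(\chi_k^2-n)/(2\sqrt n)$ at $b$ is
$$\varphi_{1/2}(b)\exp\big(O((1+|b|^3)/\sqrt n)\big).$$
This proves the last assertion. It also shows that $(g,S(\xi))$ has density $(1+o(1))\varphi_1\otimes\varphi_{1/2}$ on $[-n^{1/10},n^{1/10}]^2$. Under either law, the complement of this square has probability $O(e^{-cn^{1/5}})$. ■

The next lemma is essentially contained in [Mul26], which builds on the centered Gaussian correlation inequality [NT25]. The tilted factors and the self-convolution argument come from that work. We carry an extra exponential factor through the argument, which shortens the proof.

**Lemma 2.** *For every $\delta>0$ there is $b_0>0$ with the following property. For a standard Gaussian vector $\xi$ in any finite dimension, countably many unit vectors $e_i$, and numbers $b_i\ge b_0$,*
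$$P\big(\langle e_i,\xi\rangle\le b_i\text{ for all }i\big)\ge\exp\Big(-(1+\delta)\sum_i\bar\Phi(b_i)\Big).$$

*Proof.* It suffices to treat a finite family. For $G\sim N(0,1)$, consider the convex function
$$a\mapsto E[e^{aG};G\le b_i]=e^{a^2/2}\Phi(b_i-a).$$
Its derivative is negative at $0$ and, for large $b_0$, positive at $b_i^{-2}$. Let $a_i\in(0,b_i^{-2})$ be its minimizer and $Z_i$ its minimum. For large $b_0$,
$$Z_i\ge\Phi(b_i-b_i^{-2})\ge e^{-(1+\delta)\bar\Phi(b_i)}.$$

The function $h_{i,0}(t)=e^{a_it}1_{t\le b_i}/Z_i$ is log-concave. By the choice of $a_i$, it is the density with respect to $N(0,1)$ of a law with mean zero. Define
$$h_{i,k+1}(t)=E\Big[h_{i,k}\Big(\frac{t+G}{\sqrt2}\Big)h_{i,k}\Big(\frac{t-G}{\sqrt2}\Big)\Big].$$
These functions are log-concave by Prékopa's theorem. The function $h_{i,k}\varphi_1$ is the density of the normalized sum of $2^k$ independent copies of that law. By the local central limit theorem, there is $c>0$ such that $\prod_ih_{i,k}(t_i)\ge c$ for all large $k$ and all $|t_i|\le1$.

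Put $v=-\sum_ia_ie_i$ and
$$I_k=E\Big[e^{2^{k/2}\langle v,\xi\rangle}\prod_ih_{i,k}(\langle e_i,\xi\rangle)\Big].$$
The probability in the lemma is $I_0\prod_iZ_i$, so we must show that $I_0\ge1$.

Šidák's inequality [Sid67] states that $P(|G_i|\le t_i\text{ for all }i)\ge\prod_iP(|G_i|\le t_i)$ for every centered Gaussian vector $(G_i)$. Integrating over level sets extends it to products of even log-concave functions of the $G_i$.

Write $I_k^2$ using independent copies $\xi,\xi'$, and condition on $(\xi+\xi')/\sqrt2$. The $i$th factor is then an even log-concave function of $\langle e_i,\xi-\xi'\rangle/\sqrt2$. Hence $I_k^2\ge I_{k+1}$. For large $k$, $I_k\ge c\,P(|\xi|\le1,\langle v,\xi\rangle\ge0)$, a positive number independent of $k$. Letting $k\to\infty$ in $I_0\ge I_k^{2^{-k}}$ gives $I_0\ge1$. ■

For a function $f$ on $\mathbf R$, put
$$M_f(\ell,\zeta)=\int e^{-f(s)}\pi_{\ell,\zeta}(s)\,ds.$$
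Call $f$ *admissible* if its supremum norm and Lipschitz constant are bounded independently of $n$. By the second form of (4), $M_f$ is then bounded and Lipschitz in $\ell$, uniformly in $\zeta$ and $\theta$.

**Theorem 1.** *Suppose that $f$ is admissible and that a weighted codebook satisfies*
$$\sum_i\omega_i\le1,\qquad \sum_i\omega_iM_f(\ell_i,\zeta_i)\le1+o(1).$$
*Then $ET\le\gamma+Ef(s)+o(1)$.*

*Proof.* Call $i$ *regular* if $|S(u_i)|\le\log^2n$ and $\ell_i\ge-\log^3n$.

*Step 1: first moments.* For every Borel set $\mathcal E$,
$$\mu(\mathcal E)=\sqrt n\,\omega_i\int_{\mathcal E}e^{-T_i}\,dP_{u_i}.\tag{6}$$

If $i$ is not regular, then $P_{u_i}(\mathcal T\cap\{T_i>-\log n\})$ is negligible, uniformly in $i$. To see this, suppose first that $|S(u_i)|>\log^2n$. By (5), $x\in\mathcal T$ then forces $|g|$ or $|S(\xi)|$ to exceed $\varepsilon|S(u_i)|/3$. This has negligible probability, since $g$ has variance $1+2S(u_i)/\sqrt n$. In the remaining case $\ell_i<-\log^3n$. The event then forces $\Lambda-\zeta_i>\frac12\log^3n$, and Lemma 1 applies. So (6) gives
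$$\sum_{i\text{ not regular}}P(X\in\mathcal T,\ T_i>t)\le e^{-t}/n\qquad(t\ge-\log n).\tag{7}$$

For regular $i$, apply Lemma 1 to (6). In the Gaussian model, $T_i$ has density at most $(2\pi n\sigma^2)^{-1/2}$, so $P(T_i>t)\le C\omega_ie^{-t}$. Also $Ee^T\le\sqrt n$, so $E[T_+;X\notin\mathcal T]\to0$ by Cauchy–Schwarz. Therefore
$$E(T-L)_+\le Ce^{-L}+o(1)\qquad(L\ge0).\tag{8}$$

For fixed $t$ and regular $i$, the same argument gives, uniformly in $i$,
$$\frac{P\big(T_i-f(S(X))>t\big)}{\omega_i}=\iint_{y>t+f(s)}e^{-y}\,\pi_{\ell_i-(y-\frac12\log n)/\sqrt n,\ \zeta_i}(s)\,ds\,dy+o(1).$$
The range $y>\log n$ contributes $O(1/n)$. On the remaining range, replace the first subscript of $\pi$ by $\ell_i$. By the second form of (4), this changes the mass and the location of $\pi$ by $O(\log n/\sqrt n)$. As $f$ is admissible, the right side equals $e^{-t}M_f(\ell_i,\zeta_i)+o(1)$. Thus
$$\sum_{i\text{ regular}}P\big(T_i-f(S(X))>t\big)\le e^{-t}+o(1).\tag{9}$$

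*Step 2: splitting off a small part of the source.* Fix $\tau>0$ and put $\eta=\tau^2\theta/(\varepsilon n)=O(1/n)$. Write $X=X'+\sqrt\eta\,\xi$, where $X'\sim N(0,(1-\eta)I)$ and $\xi\sim N(0,I)$ are independent. Completing the square gives
$$T_i(x)=y_i-\frac{\varepsilon}{2\theta}\Big|x-\frac{u_i}{\sqrt\varepsilon}\Big|^2,\qquad y_i=\tfrac12\log n+\sqrt n\,\ell_i+\tfrac12|u_i|^2.$$
For regular $i$ and large $n$, we have $y_i\ge n/3$. Expanding the square, $T_i(X)-f(S(X))=G_i+\Delta$, where
$$G_i=T_i(X')-f(S(X'))-\frac{\tau^2}2-\frac{\varepsilon\sqrt\eta}{\theta}\Big\langle X'-\frac{u_i}{\sqrt\varepsilon},\,\xi\Big\rangle,$$
$$\Delta=\frac{\tau^2(n-|\xi|^2)}{2n}+f(S(X'))-f(S(X)).$$

We claim that for each fixed $t$,
$$\sum_{i\text{ regular}}P(G_i>t)\le e^{-t}+o(1).\tag{10}$$
We can write $\xi=\sqrt\eta\,X+\sqrt{1-\eta}\,\xi'$, with $\xi'$ standard Gaussian and independent of $X$. Let $E_i$ denote expectation when the law of $X$ is changed to $P_{u_i}$ and $\xi'$ is unchanged.

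Under $E$, and under $E_i$ for regular $i$, the vector $\xi$ is Gaussian with mean of bounded norm and covariance $(1-O(1/n))I$. Both $|\xi|^2-n$ and
$$\langle X,\xi\rangle=\sqrt\eta\,|X|^2+\sqrt{1-\eta}\,\langle X,\xi'\rangle$$
are $O(\sqrt n)$ in $L^4$. Since $|X|^2-|X'|^2=2\sqrt\eta\langle X,\xi\rangle-\eta|\xi|^2$, it follows that $\|\Delta\|_4=O(n^{-1/2})$ under all these laws. Also $E_ie^{-2\Delta}=O(1)$.

For fixed $\delta>0$, the bound $1_{G_i>t}\le e^{G_i-t}$ and Cauchy–Schwarz now give
$$P(G_i>t,\ \Delta<-\delta)\le C\sqrt n\,\omega_i\,E_i[e^{-\Delta};\Delta<-\delta]\le C\omega_i/\sqrt n.$$
The events $\{G_i>t,\ \Delta\ge-\delta\}$ are controlled by (9) at level $t-\delta$. Letting $\delta\to0$ proves (10).

*Step 3: comparison with independent events.* Given $X'$, the $G_i$ are jointly Gaussian. Let $m_i$ be their conditional means. Their conditional variances are
$$\tau_i^2=2\tau^2\,(y_i-T_i(X'))/n.$$
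Fix $t$ and $\delta$, and take $b_0$ from Lemma 2. Call $X'$ *bad* if $t-m_i<b_0\tau_i$ for some regular $i$. For such an $i$ and large $n$,
$$P(G_i>t+\tau/2\mid X')\ge\bar\Phi(b_0+1).$$
This is immediate if $\tau_i\ge\tau/2$. Otherwise $T_i(X')>y_i-n/8\ge n/5$, so $m_i>t+\tau/2$ and the probability is at least $\frac12$. By (10),
$$P(X'\text{ is bad})\le\frac{e^{-t-\tau/2}+o(1)}{\bar\Phi(b_0+1)}.$$

When $X'$ is not bad, Lemma 2 applies conditionally. Jensen's inequality and (10) then give
$$P(G_i\le t\text{ for all regular }i)\ge\exp\big(-(1+\delta)e^{-t}\big)-\frac{e^{-t-\tau/2}}{\bar\Phi(b_0+1)}-o(1).$$
Use (7) and the fact that $\Delta\to0$ in probability. Letting $n\to\infty$, then $\tau\to\infty$, and then $\delta\to0$, we obtain for every $t$
$$\limsup_nP\big(T-f(S(X))>t\big)\le1-\exp(-e^{-t}).$$

The right side is the tail of the Gumbel law, whose mean is $\gamma$. Apply
$$EY\le-L+\int_{-L}^LP(Y>t)\,dt+E(Y-L)_+$$
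to $Y=T-f(S(X))$, use (8), and let $n\to\infty$ and then $L\to\infty$. This gives $\limsup EY\le\gamma$. Finally, $Ef(S(X))=Ef(s)+o(1)$ by Lemma 1. ■

We now construct random codebooks. A *layer* has parameters $p,v>0$, $\ell,a\in\mathbf R$ and $\chi\in\{0,1\}$. We require $|\log p|$, $|\log v|$, $|\ell|$ and $|a|$ to be bounded independently of $n$. Define
$$\omega(u)=e^{-R+\sqrt n(\ell-\chi\varepsilon S(u))},\qquad \psi(r)=\frac{\varphi_v(r-a)}{\varphi_{1/2}(r)}1_{|r|\le\log^2n},\qquad \nu(du)=\frac{p\,\psi(S(u))}{\omega(u)}\,\mu(du).$$
The layer consists of $\lfloor\nu(\mathbf R^n)\rfloor$ independent points $u_i$, drawn from the normalization of $\nu$, with weights $\omega(u_i)$.

By Lemma 1, $\int\omega\,d\nu=p+o(1)$. Hence the expected total weight of the layer is at most $p+o(1)$, and when $\chi=0$ the total weight is deterministic. Since $R\ge cn$, we also have $\nu(\mathbf R^n)\to\infty$. The *intensity* of the layer is the function
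$$\iota(s)=\frac p{\varphi_{1/2}(s)}\int\pi_{\ell-\chi\varepsilon r,\ \varepsilon r}(s)\,\varphi_v(r-a)\,dr.\tag{11}$$
For $\chi=0$, the first form of (4) gives
$$\iota(s)=p\,\frac{\varphi_{1/2}(s+\ell)}{\varphi_{1/2}(s)}\,\varphi_{\varepsilon^2v+\theta\varepsilon}(\varepsilon s-\theta\ell-\varepsilon a).\tag{12}$$

To handle rare inputs we add a *reserve*. For every $k$, the scalar Gaussian has a $k$-point quantizer whose error has fourth moment at most $C/k^4$ [GrL00, Theorem 6.2]. The reserve is the $n$-fold product of this codebook, with $k=\lfloor(e^R/n)^{1/n}\rfloor$ and all weights equal to $e^{-R}$. Its total weight is at most $1/n$. For large $n$ we have $k\ge\theta^{-1/2}/4$, so every codebook containing the reserve satisfies
$$E(T_-)^2\le Cn^2.\tag{13}$$

**Theorem 2.** *Let a codebook consist of the reserve and one or two independent layers, and let $\iota$ be the sum of their intensities. Averaged over the codebook,*
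$$ET\ge\gamma+E\log\iota(s)-o(1).$$

*Proof.* Consider one layer first, and fix $x\in\mathcal T$ and $t\in[-\log^3n,\log n]$. Write $T_u=\log(\sqrt n\,\omega(u)K(x,u))$. By the symmetry of $K$,
$$\nu\{u:T_u>t\}\ge p\sqrt n\int\psi(S(u))\,e^{-T_u}1_{t<T_u<t+\log n}\,P_x(du).$$
Apply Lemma 1 with $x$ and $u$ exchanged. The integrand is at most $e^{C\log^4n}$, so the additive error is $O(e^{-n^{1/11}})$.

In the Gaussian model, $T_u$ becomes $\frac12\log n+\sqrt n(\ell+z-\chi\varepsilon r)$. Apart from its truncation, the factor $\psi$ changes the law of $r$ to $N(a,v)$. Under this new law, the covariance matrix of $(s,z-\chi\varepsilon r)$ has bounded entries and determinant at least $\varepsilon^2v\sigma^2$.

We evaluate the density of this pair at $s=S(x)$, with second argument $-\ell+O(\log^3n/\sqrt n)$. Replacing that argument by $-\ell$ changes the density by a factor $1+o(1)$. Given such values of the pair, $r$ has mean $O(\log n)$ and bounded variance, so the truncation also costs a factor $1+o(1)$. Since $|\log\iota(s)|\le C(1+s^2)$, the additive error can be absorbed. We obtain, uniformly in $x$ and $t$,
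$$\nu\{u:T_u>t\}\ge(1-o(1))\,e^{-t}\iota(S(x)).$$

By independence of the codewords, the whole codebook therefore satisfies
$$P(T\le t\mid X=x)\le\exp\big(-(1-o(1))\,e^{-t}\iota(S(x))\big)$$
on the same range. Given $X=x\in\mathcal T$, the variable $\max(T,-\log^3n)$ thus stochastically dominates
$$\min\big(W+\log\iota(S(x))-o(1),\ \log n\big),$$
where $W$ has the Gumbel law. Integrating over $\mathcal T$, with Lemma 1 and the bound on $|\log\iota|$, gives
$$E[\max(T,-\log^3n);X\in\mathcal T]\ge\gamma+E\log\iota(s)-o(1).$$
The event that $X\notin\mathcal T$ or $T<-\log^3n$ has negligible probability. By (13), the integral of $T_-$ over it is $o(1)$. ■

For equal weights, the two bounds meet.

**Theorem 3.** *Formula (1) holds as $n\to\infty$, uniformly over all $N$ with $\theta=N^{-2/n}\le\theta_0$.*

*Proof.* Here $R=\log N$. Give every codeword weight $1/N$, so that $\ell_i=0$. By (3), the nearest-neighbor distortion is $\theta(n+\log n-2ET)$. Put
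$$w=\max(\theta\varepsilon,\varepsilon^2/2),\qquad f_*(s)=\log\varphi_w(\varepsilon s).$$
Then
$$-2\big(\gamma+Ef_*(s)\big)=-2\gamma+\log(2\pi w)+\frac{\varepsilon^2}{2w}=F(\theta).$$

We claim that $M_{f_*}(0,\zeta)\le1$ for every $\zeta$. If $\theta\le1/3$, then $w=\varepsilon^2/2$ and $e^{f_*}=\varphi_{1/2}/\varepsilon$. Hence
$$M_{f_*}(0,\zeta)=\int\varepsilon\,\varphi_{\theta\varepsilon}(\varepsilon s-\zeta)\,ds=1.$$
If $\theta\ge1/3$, then $w=\theta\varepsilon$, and
$$M_{f_*}(0,\zeta)=E\exp\Big(\frac{\varepsilon s\zeta}{w}-\frac{\zeta^2}{2w}\Big)=\exp\Big(\frac{\zeta^2(\varepsilon^2/2-w)}{2w^2}\Big)\le1.$$
For fixed $L$, the function $f=\max(f_*,-L)$ is admissible and has $M_f\le M_{f_*}$. Applying Theorem 1 and letting $L\to\infty$ proves the lower bound in (1).

For the upper bound, fix a small $\delta>0$. Take the reserve and one layer with
$$p=1-\delta,\qquad \ell=a=\chi=0,\qquad \varepsilon^2v+\theta\varepsilon=w+\delta.$$
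All weights equal $1/N$, and their sum is at most $1$ for large $n$. So there are at most $N$ codewords. By (12), $\iota(s)=(1-\delta)\varphi_{w+\delta}(\varepsilon s)$. Theorem 2 gives a realization with $ET\ge\gamma+Ef_*(s)-C\delta-o(1)$. Let $\delta\to0$. ■

Let $b_n$ be Zador's quantization coefficient per dimension. That is, the optimal $N$-point distortion of the uniform law on $[0,1]^n$ is asymptotic to $nb_nN^{-2/n}$.

**Corollary 1.** *As $n\to\infty$,*
$$2\pi e\,b_n=1+\frac{\log(\pi n)-2\gamma+o(1)}n.$$
*In particular, Zador's bound $b_n\le\Gamma(1+n/2)^{2/n}\,\Gamma(1+2/n)/(\pi n)$ is sharp up to a factor $1+o(1/n)$.*

*Proof.* Zador's theorem [GrL00, Theorem 6.2] gives, for each $n$,
$$\lim_{N\to\infty}N^{2/n}D^*(N)=2\pi n\,b_n\,(1+2/n)^{(n+2)/2}.$$
Theorem 3 is uniform in $N$, so this limit is $n+\log(\pi n)+1-2\gamma+o(1)$. Now use $(1+2/n)^{(n+2)/2}=e\,(1+1/n+O(n^{-2}))$. By Stirling's formula, Zador's bound has the same expansion. ■

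**Remarks.**

- For $\theta\ge1/3$, the radial variance $v$ in the construction tends to zero with $\delta$. For $\theta<1/3$, it stays positive.
- For fixed $\theta<1/3$, codewords of equal norm are strictly suboptimal. Suppose all $\zeta_i$ equal $\zeta$, and apply Theorem 1 with $f(s)=\max(\log\varphi_{\theta\varepsilon}(\varepsilon s-\zeta),-L)$. Then $M_f(0,\zeta)\le1$, and $Ef(s)$ is largest at $\zeta=0$. This gives the lower bound in (1) with the first branch of $F$, which exceeds the second when $\theta<1/3$.

## 3 Variable-rate quantizer

The bounds of Section 2 allow unequal weights, so they also apply to $D_\lambda$. We first place no limit on the number of codewords.

**Theorem 4.** *Formula (2) holds as $n\to\infty$, uniformly over $\lambda=2\theta\in(0,2\theta_0]$.*

*Proof.* Given $Q$, discard its null cells and take the cell probabilities as weights. By (3),
$$D_\lambda(Q)\ge\theta\,(n+2R+\log n-2ET).$$
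Let $f$ be the constant $\log\varphi_{\sigma^2}(0)$. The second form of (4) gives $M_f\le1$ everywhere. By Theorem 1,
$$-2ET\ge-2\gamma+\log(2\pi\sigma^2)-o(1)=V(\theta)-o(1).$$

For the upper bound, take the reserve and one layer with
$$p=\chi=1,\qquad \ell=a=0,\qquad v=\frac1{2(1-\theta^2)}.$$
By (4), $\pi_{-\zeta,\zeta}(s)=\varphi_{\sigma^2}(0)\,\varphi_{\theta/(1+\theta)}(s-\zeta)$. Since $\varepsilon^2v+\theta/(1+\theta)=\frac12$, formula (11) gives the constant intensity $\iota=\varphi_{\sigma^2}(0)$.

Encode $X$ by an index $I$ that maximizes $T_i(X)$. By Gibbs' inequality,
$$H(Q)\le E[-\log\omega_I]+\log\sum_i\omega_i.$$
By Jensen's inequality, the last term has mean at most $o(1)$ over the random codebook. The result follows from (3) and Theorem 2. ■

**Corollary 2.** *Uniformly over $\lambda=2\theta\in(0,2\theta_0]$, as $n\to\infty$,*
$$\frac1\lambda\Big(\min_N\,[D^*(N)+\lambda\log N]-\inf_QD_\lambda(Q)\Big)=\frac{F(\theta)-V(\theta)}2+o(1).$$

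*Proof.* Write $N^{-2/n}=\theta e^x$. Shannon's bound $D^*(N)\ge nN^{-2/n}$ gives
$$D^*(N)+\lambda\log N\ge\theta\,[\,n+2R+n(e^x-1-x)\,].$$
For $|x|\le n^{-1/4}$, Theorem 3 (with a slightly larger $\theta_0$) shows that the left side exceeds the right by $\theta[\log n+F(\theta)+o(1)]$. For larger $|x|$, we have $n(e^x-1-x)\ge c\sqrt n$, so such $N$ cannot be optimal. Taking $N=\lfloor e^R\rfloor$ makes $n(e^x-1-x)=o(1)$. Now subtract (2). ■

The saving $(F-V)/2$ equals $\frac12\big(1+\log\frac{1-\theta}{1+\theta}\big)$ nats for $\theta\le1/3$. For $\theta\ge1/3$ it equals $\frac12(y-\log(1+y))$, where $y=(1-\theta)/(2\theta)$. It therefore lies strictly between $0$ and $\frac12$. At one bit per coordinate, it is about $0.35$ bits for the whole vector.

We now limit the number of codewords and return to the threshold property of [MGG05].

**Theorem 5.** *Let $n\to\infty$, and let $N$ and $\lambda\ge0$ depend on $n$, with $\theta=N^{-2/n}\le\theta_0$. Let $Q^*$ be any optimal fixed-rate quantizer with $N$ codewords. Then $H(Q^*)=\log N-o(1)$. Moreover, with the infimum taken over quantizers having at most $N$ codewords,*
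$$D_\lambda(Q^*)=\inf_QD_\lambda(Q)+o(\theta)\quad\text{if and only if}\quad\sqrt n\,\Big(1-\frac\lambda{2\theta}\Big)\to+\infty.$$

*Proof.* Put $\alpha=\lambda/(2\theta)$, and suppose first that $\sqrt n(1-\alpha)\to+\infty$. Let $Q$ have at most $N$ cells, with probabilities $q_i>0$. Take
$$\omega_i=q_i^\alpha N^{\alpha-1}\le\alpha q_i+(1-\alpha)/N.$$
These weights sum to at most $1$, and (3) gives
$$D_\lambda(Q)-\lambda\log N\ge\theta\,(n+\log n-2ET).$$

Here $\ell_i=\alpha\log(Nq_i)/\sqrt n$. Fix $\delta>0$. If $\ell_i<-\delta$, then $\omega_i\le e^{-\delta\sqrt n}/N$. If $\ell_i>\delta$, then
$$\omega_i=q_i(Nq_i)^{\alpha-1}\le q_i\,e^{-\delta(1-\alpha)\sqrt n}.$$
So the indices with $|\ell_i|>\delta$ have total weight $o(1)$.

Let $f=\max(f_*,-L)$, as in the proof of Theorem 3. The function $M_f$ is bounded, Lipschitz in $\ell$, and at most $1$ at $\ell=0$. Since $\delta$ is arbitrary, the hypothesis of Theorem 1 holds. Letting $L\to\infty$ and using Theorem 3, we get, uniformly in $Q$,
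$$D_\lambda(Q)\ge D^*(N)+\lambda\log N-o(\theta).\tag{14}$$
As $H(Q^*)\le\log N$, this proves the "if" part. Taking $\lambda=\theta$ and $Q=Q^*$ in (14) proves the statement about $H(Q^*)$.

Conversely, suppose that along a subsequence $\alpha\ge\alpha_0=1-\kappa/\sqrt n$, for a fixed $\kappa>0$. We first improve on $Q^*$ at $\lambda_0=2\theta\alpha_0$, by adding a sparse layer of heavier codewords of smaller norm.

Let $\ell$ be a large constant and $p,\delta$ small positive constants, to be chosen in that order. Take the reserve and two layers, both with $\chi=0$ and $\varepsilon^2v+\theta\varepsilon=w'=w+\delta\le1$. Their remaining parameters (mass, offset and mean) are
$$(1-p-\delta,\ 0,\ 0)\qquad\text{and}\qquad(pe^{-2\kappa\ell},\ \ell,\ -\ell/\varepsilon).$$

Define $q_i$ by $\omega_i=q_i^{\alpha_0}N^{\alpha_0-1}$. In the reserve and the first layer, $q_i=\omega_i=1/N$. In the second layer,
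$$1/N\le q_i=\omega_ie^{\kappa\ell/\alpha_0}\le\omega_ie^{2\kappa\ell}.$$
Hence $\sum_iq_i\le1$ for large $n$, and there are at most $N$ codewords. Encoding by the index $I$ of the largest $T_i$ gives $H(Q)\le E[-\log q_I]$. So (3) yields
$$D_{\lambda_0}(Q)-\lambda_0\log N\le\theta\,(n+\log n-2ET).$$

By (12), the intensity is
$$\iota(s)=\varphi_{w'}(\varepsilon s)\,[\,1-\delta+p(\rho(s)-1)\,],\qquad \rho(s)=e^{-2\kappa\ell}\,\frac{\varphi_{1/2}(s+\ell)}{\varphi_{1/2}(s)}\,\frac{\varphi_{w'}(\varepsilon(s+\ell))}{\varphi_{w'}(\varepsilon s)}.$$
A shift of variable and Jensen's inequality give
$$E\rho(s)=e^{-2\kappa\ell}\,E\,\frac{\varphi_{w'}(\varepsilon s)}{\varphi_{w'}(\varepsilon(s-\ell))}\ge\exp\Big(\frac{\varepsilon^2\ell^2}2-2\kappa\ell\Big).$$
Choose $\ell$ so that this is at least $2$ for all $\theta\le\theta_0$. Since $\log\rho$ is affine with bounded coefficients, $E\rho(s)^2\le C$ uniformly in $\theta$ and $\delta$.

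Using $\log(1+y)\ge y-y^2$ for $y\ge-\frac12$, we find
$$E\log\iota(s)\ge Ef_*(s)+p-Cp^2-C\delta.$$
Choose $p$ and then $\delta$ so that the right side is at least $Ef_*(s)+p/2$. By Theorems 2 and 3, the function
$$\Psi(\lambda)=D^*(N)+\lambda\log N-\inf_QD_\lambda(Q)$$
then satisfies $\Psi(\lambda_0)\ge\theta(p-o(1))$.

The function $\Psi$ is convex and vanishes at $0$. Hence $\Psi(\lambda)/\lambda\ge p/2-o(1)$ for $\lambda\ge\lambda_0$. Therefore
$$D_\lambda(Q^*)-\inf_QD_\lambda(Q)=\Psi(\lambda)-\lambda\big(\log N-H(Q^*)\big)\ge\lambda\,(p/2-o(1)).$$
Since $\lambda\ge\theta$ for large $n$ in the subsequence, this is not $o(\theta)$. ■

**Remarks.**

- The threshold theorem of [MGG05] assumes that the entropy is stationary at the fixed-rate optimum. Here the asymptotic counterpart, that the cells are nearly equiprobable, is a conclusion.
- Theorem 5 compares objective values up to $o(\theta)$. It does not assert that the two optimal quantizers are identical in any finite dimension. None of our results covers a rate per coordinate that tends to zero.
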